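# Back to DAGs: Identifying Conflicting Causal Mechanisms from a Single Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled data often come from several causal models whose directed acyclic graphs (DAGs) disagree, even about the direction of an edge. We study whether the unlabeled observational distribution determines these models. Existing guarantees recover only a summary graph, use interventions, or restrict the components to a shared causal order or to polynomial differences. We prove identifiability for any finite number of components, with arbitrary DAGs and real-analytic mechanisms. For location-scale models with Gaussian or other log-polynomial noise and arbitrary root densities, an explicit nonlinearity condition on each edge suffices to recover every graph, mechanism and weight. For additive Gaussian models, the component densities are recovered with no nonlinearity condition. The proof first compares components through their undirected couplings, using the Ax–Schanuel theorem on a grid of lines, and then restores the directions. Counterexamples mark the limits of the assumptions. In one of them, three heteroscedastic Gaussian models have exactly the same mixture as the three models with reversed causal orders.

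## 1 Introduction

A nonlinear model with additive Gaussian noise is determined by its observational distribution (Hoyer et al., 2009; Peters et al., 2014). Many datasets, however, pool several such models without recording which one produced each sample. Mixtures of DAGs have been studied since Spirtes (1995) and Thiesson et al. (1998). Without assumptions on the mechanisms, their component graphs cannot be identified even with interventions (Varıcı et al., 2024). Positive results cover linear Gaussian components (Kumar et al., 2024), switching time series without instantaneous effects (Balsells-Rodas et al., 2024), and regimes that differ only through polynomials (Hulsman et al., 2026). To our knowledge, the following question has remained open. *Does a finite mixture of nonparametric nonlinear causal models determine its components when they share no causal order?* Appendix A reviews related work.

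The difficulty lies in the conflict between orders. With a common order, one conditions on all variables but the last and solves a univariate mixture problem. With conflicting orders, no variable is last in every component. Our setting is motivated by Liu et al. (2026). They observe that image–text corpora mix opposite causal directions, and replace those directions by an undirected coupling. They then identify latent variables by matching the coupling term of the log-density. They do not try to recover the DAGs in the mixture. We show that comparing the components' undirected couplings solves that problem. Our contributions are as follows.

- *A Separation Principle for Couplings (Sec. 3).* Within a suitable field of functions, densities can cancel only if their undirected couplings agree.
- *Identifiability Guarantee (Sec. 4).* The graphs, mechanisms and weights of a mixture are identifiable under a condition on individual edges. Additive Gaussian component densities are identifiable without it. The number of components is unknown, and no genericity is assumed.
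- *Consequences (Sec. 5).* Observational data determine intervention effects in the mixture, opposing mechanisms between two modalities, and switching regimes with conflicting instantaneous effects.
- *Limits (Sec. 6).* Identifiability can fail with affine edges, with merely smooth mechanisms, and with quadratic noise precisions.

## 2 Generative Model: A Mixture of Conflicting DAGs

Throughout, "analytic" means real analytic. We write $[n]=\{1,\dots,n\}$, $\partial_i=\partial/\partial x_i$, and $\partial_I=\prod_{i\in I}\partial_i$. A function *omits* $x_i$ if it does not depend on $x_i$.

**One Component.** Let $G$ be a DAG on $[n]$ with root set $R$. The root variables are independent and have arbitrary Lebesgue densities. Every other variable satisfies

$$X_j=m_j(X_{\mathrm{pa}(j)})+s_j(X_{\mathrm{pa}(j)})\,\varepsilon_j. \tag{1}$$

The functions $m_j$ and $s_j>0$ are analytic on all of $\mathbb R^{\mathrm{pa}(j)}$. The noises are independent of each other and of the roots. The density of $\varepsilon_j$ is $e^{-P_j}$, where $P_j$ is an unknown polynomial of degree between $2$ and $D$. The case $D=2$ is Gaussian noise.

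The conditional density of $X_j$ is then

$$\kappa_j=s_j^{-1}e^{-T_j},\qquad T_j=P_j\!\left(\frac{x_j-m_j}{s_j}\right). \tag{2}$$

We list as parents only those variables on which $\kappa_j$ depends. The *mechanism* of the component is $\theta=(G,(\kappa_j)_{j\notin R})$, and we put $g_\theta=\prod_{j\notin R}\kappa_j$.

**The Mixture.** Each sample is drawn from one of finitely many components, with positive weights. Collecting components that have the same mechanism gives

$$p(x)=\sum_\theta \nu_\theta(x_{R_\theta})\,g_\theta(x), \tag{3}$$

where $\nu_\theta$ is the weighted sum of their joint root densities. Any root density can be split into a mixture of other densities. The pairs $(\theta,\nu_\theta)$ are therefore the natural target of identification.

**Definition 1 (Rigid edge).** An edge $v\to j$ is *rigid* if at least one of the following holds.

- **(R1)** The score $\partial_j\log\kappa_j$ is not a polynomial of degree at most $D$ in $x_v$. That is, $\partial_v^{D+1}\partial_jT_j\not\equiv0$.
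- **(R2)** $D=2$, the scale $s_j$ omits $x_v$, and $\partial_v^2m_j\not\equiv0$.

For additive Gaussian noise, (R2) is the usual nonlinearity assumption for a single DAG (Peters et al., 2014). If $m_j$ and $\log s_j$ are bounded, every edge into $j$ is rigid for every $D$ (Appendix D). This covers tanh and sigmoid networks of any size, with any weights.

## 3 A First Look: Cancellation Requires a Common Coupling

If two different mixtures have the same density, subtracting them gives a vanishing sum (Yakowitz and Spragins, 1968). We call a vanishing sum of nonzero functions *irreducible* if no nonempty proper subsum vanishes. Every finite vanishing sum of nonzero functions splits into irreducible ones.

Let $B\subseteq\mathbb R^n$ be an open box, possibly unbounded, and let $\mathcal M$ be the field of fractions of the analytic functions on $B$. For nonempty $I\subseteq[n]$, let $\mathcal F_I\subseteq\mathcal M$ be the subfield generated by

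- the coordinates $x_1,\dots,x_n$, and
- all analytic functions that omit $x_i$ for at least one $i\in I$.

Let $\mathcal K_I$ be the field of elements of $\mathcal M$ that are algebraic over $\mathcal F_I$.

**Theorem 3.1 (Separation by couplings).** *Let $a_k,u_k\in\mathcal K_I$ be analytic on $B$. If $\sum_k a_ke^{u_k}=0$ is irreducible, then $\partial_Iu_k=\partial_Iu_l$ for all $k,l$.*

The proof is in Appendix B.

**Undirected Couplings.** The derivative $\partial_Iu$ measures the joint interaction of the variables in $I$, without reference to any order. Consider $Y=f(X)+\varepsilon$ and $X=h(Y)+\varepsilon'$ with standard normal noise. Up to factors depending on one variable, their densities are $e^{yf(x)}$ and $e^{xh(y)}$. They can belong to the same irreducible sum only if $f'(x)=h'(y)$, which forces both maps to be affine.

**The Remaining Obstacle.** With more variables, a mechanism may be an arbitrary analytic function of all of $x_I$, and then it need not lie in $\mathcal K_I$. The next section shows how to choose $I$ so that every mechanism of every component lies in $\mathcal K_I$.

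## 4 From Couplings to Directions: Identifiability Guarantee

A *term* on $B$ is a function

$$q=b\prod_{j\in N}\kappa_j=\Big(b\prod_{j\in N}s_j^{-1}\Big)e^{-E},\qquad E=\sum_{j\in N}T_j. \tag{4}$$

Here the $\kappa_j$ have the form (2) for some DAG $G$. The set $N$ contains all non-roots, and may also contain roots with constant $m_j,s_j$. The factor $b$ is a nonzero product of univariate analytic functions on $B$, of any sign. We call $E$ the *energy*.

**Theorem 4.1 (Couplings agree at a sink).** *Let $\sum_kq_k=0$ be an irreducible sum of terms, and let $v$ be a sink of $G_1$. Then*

$$\partial_v\partial_jE_k=\partial_v\partial_jE_1\qquad\text{for all }k\text{ and all }j\ne v.$$

*If all the $b_k$ are constant, then $\partial_vE_k=\partial_vE_1$ for all $k$.*

See Appendix C for the proof.

**Transfer Between Orders.** The vertex $v$ is assumed to be a sink in one graph only, yet the conclusion constrains all the others. The proof takes a maximal set $I\ni v$ on which couplings differ. Maximality allows each component to be unwound in its own causal order, after which Theorem 3.1 applies.

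### 4.1 Identifiability Analysis with Rigid Edges

**Theorem 4.2 (Graphs, mechanisms and weights).** *Consider two finite mixtures of the form (3), with the same degree bound $D$, in which every edge is rigid. If their densities agree almost everywhere, then they contain the same mechanisms $\theta$, with the same $\nu_\theta$ almost everywhere.*

The proof is in Appendix D.

**Scope.** The graphs may disagree on every edge, or coincide and differ in a single mechanism. Components may share any number of conditional densities. Root densities need no smoothness, moments or full support. If no edge score is polynomial in the corresponding parent, the edges are rigid for every $D$, so no degree bound needs to be known.

### 4.2 Identifiability Analysis without Nonlinearity

Call a density a *Gaussian component* if it is generated by (1) with standard normal noises and nondegenerate Gaussian roots. Call it *additive* if it has such a representation with all scales constant. Here edges need not be rigid.

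**Theorem 4.3 (Additive Gaussian components).** *An additive Gaussian component is not a linear combination of finitely many Gaussian components different from it.*

*Consequently, suppose that $\sum_k w_kp_k=\sum_l w'_lp'_l$ are two finite mixtures with positive weights, each made of distinct Gaussian components. If the $p_k$ are additive, then the two mixtures have the same components and weights.*

The proof is in Appendix E.

**Scope.** In this class, hiding the labels causes no loss of identifiability. Whatever can be identified from one component's distribution can be identified from the mixture. Linear and nonlinear edges may coexist, and the competing mixture may be heteroscedastic.

Correlated noise is also covered. Suppose $X_j=m_j(X_{<j})+\eta_j$ with $\eta\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Regress $\eta_j$ on $\eta_{<j}$ and substitute $\eta_i=X_i-m_i(X_{<i})$. The result is an additive Gaussian component.

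## 5 From Guarantees to Applications: Interventions, Modalities and Regimes

**Interventions.** Varıcı et al. (2024) use interventions and independence tests to learn which edges occur in some component. Under our assumptions, observations determine these edges and also which component contains each.

**Corollary 1.** *In the model class of Theorem 4.2, the density $p$ determines every component DAG, the probability of each mechanism, its posterior probability given a sample, and the distribution obtained by applying $\mathrm{do}(X_A=c)$ in all components.*

*Proof.* The probability of $\theta$ is $\int\nu_\theta$, and its posterior probability is $\nu_\theta g_\theta/p$. The interventional density is

$$\sum_\theta\Big(\int\nu_\theta\,dx_{A\cap R_\theta}\Big)\prod_{j\notin R_\theta\cup A}\kappa_{\theta j}\Big|_{x_A=c}.$$

All of these depend only on the pairs $(\theta,\nu_\theta)$. ∎

**Two Modalities.** Let $X$ and $Y$ be random vectors. A *forward* mechanism sets $Y=f(X)+\mathcal N(0,\Sigma)$, and a *backward* mechanism sets $X=h(Y)+\mathcal N(0,\Lambda)$. The maps are analytic, the covariances are positive definite, and the noise is independent of the cause. The cause has an arbitrary joint density. Write $\nu_\theta$ for the weighted cause density of mechanism $\theta$, with $\nu_\theta=0$ if $\theta$ is absent.

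**Theorem 5.1 (Opposing directions).** *A finite mixture of forward and backward mechanisms determines $\nu_\theta$ for every non-affine mechanism $\theta$, even when affine mechanisms are present.*

See Appendix F for the proof. After the identified terms are removed, the remainder is a finite sum of terms $a(x)a'(y)e^{y^\top Mx}$. These have the bilinear form of the undirected coupling that Liu et al. (2026) use on the sphere. Any ambiguity of direction is confined to this remainder.

**Switching Regimes.** Let $Z_0,\dots,Z_L$ be regimes in a finite set, with an arbitrary joint law, independent of the noise. Given $Z_0$, let $X_0$ follow an additive Gaussian component. For $t\ge1$ and $Z_t=a$, let

$$X_{t,j}=m_{a,j}\big(X_{t-1},X_{t,\mathrm{pa}_a(j)}\big)+\sigma_{a,j}\varepsilon_{t,j}.$$

The $m_{a,j}$ are analytic, $\sigma_{a,j}>0$, and the noises are independent standard normal variables. Each regime has its own DAG of instantaneous effects.

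**Corollary 2.** *The law of $X_{0:L}$ determines the joint law of the initial density and the sequence of transition densities used. In particular, if different regimes have different transition densities, the law of $Z_{1:L}$ is identified up to relabeling. Among models whose instantaneous edges all satisfy (R2), the instantaneous DAG of every regime used in $Z_{1:L}$ is also identified.*

*Proof.* Given the regime sequence, $X_{0:L}$ is an additive Gaussian component. Its density determines, and is determined by, the initial density and the sequence of transition densities. Apply Theorem 4.3. For the last claim, fix $x_{t-1}$ outside a null set, so that (R2) persists in both models being compared. Then apply Theorem 4.2 with one component on each side. ∎

## 6 Boundary Cases and Counterexamples

**Affine Edges.** A correlated bivariate Gaussian is an additive model in both directions. Rigidity therefore cannot be dropped from Theorem 4.2, and Theorem 5.1 cannot be extended to affine mechanisms.

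**Smooth Mechanisms.** Let $p[f,h]$ be the density of

$$X_1=\varepsilon_1,\qquad X_2=f(X_1)+\varepsilon_2,\qquad X_3=h(X_1)+\varepsilon_3,$$

with standard normal noise. Take nonzero $C^\infty$ bump functions $\phi_-$ and $\phi_+$, supported on the negative and positive half-lines. Checking each half-line gives

$$p[\phi_-,0]+p[0,\phi_+]=p[\phi_-,\phi_+]+p[0,0].$$

Every edge satisfies (R2), and the four graphs are different. Analyticity cannot be weakened to infinite differentiability.

**Quadratic Precisions.** Take three blocks $x^1,x^2,x^3\in\mathbb R^2$, and put $A_i=\|x^i\|^2$. For each ordering $(i,j,k)$ of the blocks, generate

$$X^i=\varepsilon^i,\qquad X^j=\frac{\varepsilon^j}{\sqrt{1+A_i}},\qquad X^k=\frac{\varepsilon^k}{\sqrt{1+A_i+A_j}},$$

with independent standard normal noise. The density is

$$p_{ijk}=(2\pi)^{-3}(1+A_i)(1+A_i+A_j)\,e^{-(S_1+S_2)/2},$$

where $S_1=A_1+A_2+A_3$ and $S_2=A_1A_2+A_1A_3+A_2A_3$.

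**Proposition 1 (A mixture equal to its reversal).** *These six Gaussian components are distinct, and*

$$p_{123}+p_{231}+p_{312}=p_{321}+p_{132}+p_{213}.$$

*Proof.* The polynomial prefactor of $p_{ijk}$ is $1+2A_i+A_j+A_i^2+A_iA_j$, which determines $i$ and $j$. On either side of the identity, the three prefactors sum to $3+3S_1+S_2+A_1^2+A_2^2+A_3^2$. ∎

Thus additivity cannot be dropped from Theorem 4.3. The edge scores here are quadratic in each parent, so for Gaussian noise the degree threshold in (R1) cannot be lowered. All six components have the same energy, as Theorem 4.1 permits.

## 7 Conclusion and Discussions

Conflicting causal orders do not prevent the identification of a mixture of analytic nonlinear causal models. Undirected couplings decide which components can cancel. Within a group that cancels, nonlinearity then forces a common sink, and induction recovers the graphs.

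Our results concern exact distributions. They give no sample complexity bound or efficient algorithm. Outside the support of the data, the mechanisms are determined only through analytic continuation. Some restriction on the noise is needed to identify mechanisms, since an unrestricted noise density can itself be split into a mixture. We leave open whether the graphs alone remain identifiable for noise that is not log-polynomial.

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.
- C. Balsells-Rodas, Y. Wang, Y. Li. On the identifiability of switching dynamical systems. *ICML*, 2024.
- C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.
- A. Gelman, X.-L. Meng. A note on bivariate distributions that are conditionally normal. *The American Statistician*, 45, 1991.
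- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- S. Hu, Z. Chen, V. Partovi Nia, L. Chan, Y. Geng. Causal inference and mechanism clustering of a mixture of additive noise models. *NeurIPS*, 2018.
- R. Hulsman, C. Balsells-Rodas, S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*, 2026. arXiv:2606.02231.
- I. Khemakhem, R. Monti, R. Leech, A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.
- E. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90, 1968.
- A. Kumar, K. Shiragur, C. Uhler. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.
- Y. Liu, Z. Zhang, D. Gong, E. Gao, B. Huang, M. Gong, A. van den Hengel, K. Zhang, J. Q. Shi. Beyond DAGs: A latent partial causal model for multimodal learning. *ICLR*, 2026. arXiv:2402.06223.
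- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- B. Saeed, S. Panigrahi, C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.
- P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.
- B. Thiesson, C. Meek, D. Chickering, D. Heckerman. Learning mixtures of DAG models. *UAI*, 1998.
- S. Varambally, Y.-A. Ma, R. Yu. Discovering mixtures of structural causal models from time series data. *ICML*, 2024.
- B. Varıcı, D. Katz, D. Wei, P. Sattigeri, A. Tajer. Interventional causal discovery in a mixture of DAGs. *NeurIPS*, 2024.
- X. Xia, L. Chen, Y. Hu, C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.
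- S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 1968.

# Appendix

## A Related Work

**Mixtures of DAGs.** Saeed et al. (2020) recover a union graph from conditional independences, assuming compatible orders. Varıcı et al. (2024) allow conflicting orders and recover the union of the edges by intervening. Neither restricts the mechanisms, and neither identifies the components. Kumar et al. (2024) identify mixtures of interventions on a linear Gaussian model, with finite-sample guarantees. Hu et al. (2018) study bivariate additive noise mixtures with a common direction. Varambally et al. (2024) treat linear Gaussian time series and give an abstract sufficient condition for general models.

**Regime-switching models.** Balsells-Rodas et al. (2024, 2026) identify analytic Gaussian transitions, and their causal results exclude instantaneous effects. We follow them in using analyticity to prevent labels from switching between regions.

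The closest result is that of Hulsman et al. (2026), which allows instantaneous effects and includes static mixtures. Their condition (d2) requires regimes to differ only through polynomials of bounded degree in the current observation. Any non-polynomial part must be common to all regimes. For Gaussian noise they also invoke a canonical variable order, in condition (c2). Even the mixture of $Y=\tanh X+\varepsilon$ and $X=\tanh Y+\varepsilon'$ falls outside these assumptions. Our theorems need neither condition. Their noise assumption allows some exponential families that ours does not.

**Single models and proof tools.** Removing sinks one at a time is standard for a single DAG (Peters et al., 2014), and Rolland et al. (2022) detect sinks from second derivatives of the log-density. Khemakhem et al. (2021) and Xia et al. (2026) study single location-scale models. The energy in Proposition 1 is of the conditionally Gaussian type discussed by Gelman and Meng (1991). Step I of Appendix B is a classical argument in differential algebra (see Kolchin, 1968). From Liu et al. (2026) we take the motivating setting and the language of undirected couplings, but our proofs use none of their theorems.

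## B The Proof of Theorem 3.1

We use the following special case of the Ax–Schanuel theorem (Ax, 1971, Theorem 3).

**Theorem (Ax).** *Let $y_1,\dots,y_M$, with $M\ge1$, be analytic on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb R(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})$ has transcendence degree at least $M+1$ over $\mathbb R$.*

We also use the fact that a nonzero analytic function on a box vanishes only on a null set.

**Lemma 1.** *The field $\mathcal K_I$ is closed under every $\partial_j$. It contains every analytic $u$ with $\partial_Iu=0$.*

*Proof.* Derivatives of generators of $\mathcal F_I$ are again generators, so $\mathcal F_I$ is closed under $\partial_j$. Differentiating the minimal polynomial of an element of $\mathcal K_I$ shows that its derivative lies in $\mathcal K_I$.

For the second claim, fix $c\in B$ and put $\Delta_iu=u-u|_{x_i=c_i}$. Then $\prod_{i\in I}\Delta_iu$ is an iterated integral of $\partial_Iu$, so it vanishes. Expanding the product writes $u$ as a sum of analytic functions, each omitting a variable in $I$. ∎

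**Proof sketch.** Step I shows that $e^{u_k-u_l}\in\mathcal K_I$. Step II restricts to a grid of parallel lines, on which functions that omit a variable repeat many times. Ax's theorem then forces an integer relation among the restrictions. Step III differentiates that relation.

**Step I.** Write $k\sim l$ if $e^{u_k-u_l}\in\mathcal K_I$, and choose one representative from each class. We claim that the exponentials of the representatives are linearly independent over $\mathcal K_I$.

If not, take a shortest relation among them and divide by its first term. This gives

$$1+\sum_c A_ce^{w_c}=0,\qquad 0\ne A_c\in\mathcal K_I,\quad w_c\in\mathcal K_I,\quad e^{w_c}\notin\mathcal K_I.$$

Applying $\partial_j$ gives a shorter relation, with coefficients $\partial_jA_c+A_c\partial_jw_c\in\mathcal K_I$. These coefficients must vanish for every $j$. Each $A_ce^{w_c}$ is therefore a nonzero constant, contradicting $e^{w_c}\notin\mathcal K_I$.

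It follows that the subsum of $\sum_ka_ke^{u_k}$ over each class vanishes. By irreducibility there is only one class. Hence, for $u=u_k-u_l$, both $u$ and $e^u$ lie in $\mathcal K_I$. It remains to prove that $\partial_Iu=0$.

**Step II.** After clearing denominators, $u$ and $e^u$ each satisfy a polynomial equation of positive degree with coefficients in $\mathbb R[x,h_1,\dots,h_L]$. Here each $h_l$ is analytic and omits a variable in $I$. Let $\lambda\not\equiv0$ be the product of the two leading coefficients.

Choose $v\in I$, and put $J=I\setminus\{v\}$, $r=|J|$ and $Q=L+1$. Let $\xi$ be a parameter vector consisting of

- $Q$ values $\tau_{i,1},\dots,\tau_{i,Q}$ of the coordinate $x_i$, for each $i\in J$, and
- one value $z_i$ of the coordinate $x_i$, for each $i\notin I$.

For $\alpha\in[Q]^J$, define the line $\ell_\alpha(t)$ in $B$ by

$$x_v=t,\qquad x_i=\tau_{i,\alpha_i}\ \ (i\in J),\qquad x_i=z_i\ \ (i\notin I).$$

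For almost every $\xi$, the function $\lambda$ does not vanish identically on any of these $Q^r$ lines. For such $\xi$, all the functions $u\circ\ell_\alpha$ and $e^{u\circ\ell_\alpha}$ are algebraic over

$$\mathcal L=\mathbb R\big(t,\ h_l\circ\ell_\alpha:\ l\in[L],\ \alpha\in[Q]^J\big).$$

If $h_l$ omits $x_v$, its restrictions are constants. If it omits $x_i$ for some $i\in J$, its restriction does not depend on $\alpha_i$, so it has at most $Q^{r-1}$ distinct restrictions. For $r\ge1$ this gives

$$\operatorname{trdeg}_{\mathbb R}\mathcal L\le1+LQ^{r-1}\le Q^r.$$

For $r=0$ we have $\mathcal L=\mathbb R(t)$, and the bound $Q^r$ holds as well.

By Ax's theorem, some nontrivial rational combination of the $Q^r$ functions $u\circ\ell_\alpha$ is constant. Thus there is a nonzero integer vector $(c_\alpha)$, depending on $\xi$, such that

$$\sum_\alpha c_\alpha(\partial_vu)(\ell_\alpha(t))=0\qquad\text{for all }t. \tag{5}$$

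**Step III.** There are countably many integer vectors, so one of them satisfies (5) on a set of $\xi$ of positive measure. The left side of (5) is analytic in $(t,\xi)$, so for that vector it vanishes identically. If $n=1$ there are no parameters, and this is immediate.

Choose $\beta$ with $c_\beta\ne0$. Differentiate (5) once with respect to each $\tau_{i,\beta_i}$, $i\in J$. Only the summand $\alpha=\beta$ involves all of these parameters, so

$$c_\beta(\partial_Iu)(\ell_\beta(t))=0.$$

As $(t,\xi)$ varies, $\ell_\beta(t)$ covers $B$. Hence $\partial_Iu=0$. ∎

## C The Proof of Theorem 4.1

Let $P(\epsilon)=\gamma_d\epsilon^d+\gamma_{d-1}\epsilon^{d-1}+\cdots$ have degree $d\ge2$. If $T=P((x_j-m)/s)$ and $m,s$ omit $x_j$, then

$$\partial_j^dT=d!\,\gamma_d\,s^{-d},\qquad
\partial_j^{d-1}T=d!\,\gamma_d(x_j-m)s^{-d}+(d-1)!\,\gamma_{d-1}s^{1-d}. \tag{6}$$

**Step I: choosing the coupling.** Put $W_k=E_k-E_1$. Call a set $I$ *active* if $\partial_IW_k\not\equiv0$ for some $k$.

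If the first conclusion fails, some pair $\{v,j\}$ is active. If the second fails, $\{v\}$ is active and all the $b_k$ are constant. In either case, enlarge that set to a maximal active set $I$.

Every $b_k$ lies in $\mathcal K_I$. Indeed, either it is constant, or $|I|\ge2$ and each of its univariate factors omits a variable in $I$.

Since $v$ is a sink of $G_1$, the energy $E_1$ is a polynomial in $x_v$ whose coefficients omit $x_v$. As $v\in I$, we have $E_1\in\mathcal K_I$.

For $j\notin I$, maximality gives $\partial_I(\partial_jW_k)=0$. Lemma 1 therefore yields

$$\partial_jE_k=\partial_jE_1+\partial_jW_k\in\mathcal K_I\qquad\text{for all }k\text{ and all }j\notin I. \tag{7}$$

**Step II: unwinding each component.** Fix $k$ and a topological order of $G_k$. Let $i$ be the last element of $I$ in this order. We show that $m_{kj},s_{kj}\in\mathcal K_I$ for every $j\in N_k$.

If $j$ equals or precedes $i$, both functions omit $x_i$, so the claim holds.

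For $j$ after $i$, we use downward induction along the order. Such a $j$ is not in $I$, and the summands $T_{kc}$ with $c$ before $j$ omit $x_j$. By (7) and the induction hypothesis,

$$\partial_jT_{kj}=\partial_jE_k-\sum_{c\in N_k,\ c\text{ after }j}\partial_jT_{kc}\in\mathcal K_I.$$

Since $d-1\ge1$, both derivatives in (6) lie in $\mathcal K_I$. The first shows that $s_{kj}$ is algebraic over $\mathcal K_I$, so it belongs to $\mathcal K_I$. The second then gives $m_{kj}\in\mathcal K_I$.

**Step III: separation.** We have shown that $E_k$ and $b_k\prod_js_{kj}^{-1}$ lie in $\mathcal K_I$ for every $k$. Theorem 3.1 gives $\partial_IW_k=0$ for every $k$. This contradicts the choice of $I$ as an active set.

The energies are analytic on $\mathbb R^n$, so the identities proved on $B$ hold on all of $\mathbb R^n$. ∎

## D The Proof of Theorem 4.2

The first lemma reduces arbitrary root densities to analytic factors.

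**Lemma 2 (Analytic replacement).** *Partition the coordinates into blocks, and let $g_1,\dots,g_K$ be analytic on a box. Let each $\nu_k$ be a finite sum of products of real measurable functions of single blocks, using only blocks in a prescribed set $R_k$. Suppose that $\sum_k\nu_kg_k=0$ almost everywhere and that $\nu_1$ is not almost everywhere zero.*

*Then, on some smaller box, the factors can be replaced by analytic functions of the same blocks so that $\sum_k\tilde\nu_kg_k=0$ and $\tilde\nu_1\not\equiv0$.*

*Proof.* We treat one block $t$ at a time, writing $y$ for the other coordinates. Let the vector $\rho(t)$ list all factors belonging to this block. The relation has the form

$$h(t,y)\cdot(1,\rho(t))=0,$$

where $h(\cdot,y)$ is an analytic vector function for every $y$. Let $Y$ be the full-measure set of $y$ for which the relation holds for almost every $t$.

Work over the field of fractions of analytic functions of $t$. Choose $y_1,\dots,y_r\in Y$ such that the $h(\cdot,y_i)$ form a basis of the span of $\{h(\cdot,y):y\in Y\}$. Let $H(t)$ be the matrix with these rows. For almost every $t$, it has rank $r$ and annihilates $(1,\rho(t))$. By Fubini's theorem, we can choose such a point $t_0$ at which $\nu_1(t_0,\cdot)$ is not almost everywhere zero.

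Near $t_0$, the orthogonal projection onto $\ker H(t)$ is analytic in $t$. Apply it to $(1,\rho(t_0))$ and divide by the first entry. On a small box around $t_0$, this gives an analytic vector $(1,\tilde\rho(t))\in\ker H(t)$ with $\tilde\rho(t_0)=\rho(t_0)$.

This vector is annihilated by $h(\cdot,y)$ for every $y\in Y$, so the relation is preserved almost everywhere. Whenever $\nu_1(t_0,y)\ne0$, the function $\tilde\nu_1(\cdot,y)$ is analytic and nonzero at $t_0$. Hence $\tilde\nu_1$ is not almost everywhere zero.

After all blocks have been treated, the relation is analytic and so holds everywhere on the resulting box. ∎

**Lemma 3.** *Let $\sum_kb_kg_{\theta_k}=0$ be irreducible on a box. Suppose each $b_k$ is a product of univariate analytic functions of the roots of $G_k$, and all edges are rigid. Then all the $\theta_k$ are equal.*

*Proof.* We use induction on $n$. If no graph has an edge, all the mechanisms are equal. This covers $n=1$.

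Otherwise, relabel so that $G_1$ has an edge, and choose a sink $v$ of $G_1$ that has a parent. Apply Theorem 4.1, taking $N_k$ to be the non-roots of $G_k$. It gives

$$\partial_v\partial_jE_k=\partial_v\partial_jT_{1v}\qquad\text{on }\mathbb R^n,\text{ for all }k\text{ and }j\ne v. \tag{8}$$

*Step I: $v$ is a sink in every graph.* Suppose that $v$ has a child in $G_k$. Let $j$ be its last child in a topological order. Summands of $E_k$ before $j$ omit $x_j$, and summands after $j$ omit $x_v$. Thus (8) becomes

$$\partial_v\partial_jT_{kj}=\partial_v\partial_jT_{1v}. \tag{9}$$

Since $T_{1v}$ has degree at most $D$ in $x_v$, we obtain $\partial_v^{D+1}\partial_jT_{kj}=0$. So (R1) fails for the edge $v\to j$.

Now suppose that $D=2$ and that $s_{kj}$ omits $x_v$. Let $\gamma,\gamma'>0$ be the leading coefficients of $P_{kj}$ and $P_{1v}$. Differentiating (9) in $x_v$ gives

$$-\gamma\,s_{kj}^{-2}\,\partial_v^2m_{kj}=\gamma'\,\partial_j\big(s_{1v}^{-2}\big).$$

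The left side omits $x_j$, so $s_{1v}^{-2}$ is affine in $x_j$. It is positive on the whole line, so it is constant in $x_j$. Hence $\partial_v^2m_{kj}=0$, and (R2) fails too. This contradicts rigidity.

*Step II: $v$ is a non-root in every graph.* Let $i$ be a parent of $v$ in $G_1$. The score $-\partial_vT_{1v}$ determines the normalized density $\kappa_{1v}$, which depends on $x_i$. Therefore $\partial_i\partial_vT_{1v}\not\equiv0$. By (8), every $E_k$ depends on $x_v$. This would be impossible if $v$ were both a root and a sink of $G_k$.

*Step III: removing $v$.* Each summand now factors as $\bar q_k(x_{-v})\,\kappa_{kv}$. By analyticity, for almost every $x_{-v}$, distinct kernels $\kappa_{kv}$ give distinct densities in $x_v$. These densities are exponentials of polynomials, and no two are proportional. They are therefore linearly independent on any interval, by the case $n=1$ of Theorem 3.1.

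The subsum belonging to each kernel thus vanishes. By irreducibility, all the $\kappa_{kv}$ coincide, and so do the parent sets of $v$. Dividing by this kernel gives an irreducible sum of the same type for the graphs $G_k-v$. The induction hypothesis finishes the proof. ∎

**Proof of Theorem 4.2.** Subtract the two mixtures. This gives $\sum_\theta\nu_\theta g_\theta=0$ almost everywhere, where the $\nu_\theta$ are now signed finite sums of products of root factors.

Suppose some $\nu_\theta$ is not almost everywhere zero. By Lemma 2, with one coordinate per block, we may assume that all factors are analytic on a box and that this $\nu_\theta$ is still nonzero. Expand every $\nu_\theta$ into products, discard zero terms, and split the sum into irreducible sums. By Lemma 3, each of these involves a single mechanism. Hence $\nu_\theta g_\theta=0$ for every $\theta$. Since $g_\theta>0$, this is a contradiction. ∎

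**Bounded mechanisms are rigid.** Suppose $m_j$ and $\log s_j$ are bounded and (R1) fails for $v\to j$. By (6), $s_j^{-d}$ is a bounded polynomial in $x_v$, so $s_j$ omits $x_v$. By (6) again, $m_j$ is a bounded polynomial in $x_v$, so it omits $x_v$ too. Then $v$ is not a parent of $j$, a contradiction.

## E The Proof of Theorem 4.3

Write a Gaussian component in the form (4) with $N=[n]$ and $b=1$. Put $\omega_j=s_j^{-2}$, so that $T_j=\tfrac12\omega_j(x_j-m_j)^2+\tfrac12\log2\pi$.

**Lemma 4.** *Let $p$ be a Gaussian component with $\partial_v^2E\le C$ on $\mathbb R^n$ for some constant $C$. Then every $\omega_j$ omits $x_v$, and the marginal density of $x_{-v}$ is a Gaussian component.*

*Proof.* Number the variables in a topological order, and put $E_{\le j}=\sum_{c\le j}T_c$. For $j\le v$, the functions $m_j,\omega_j$ omit $x_v$.

For $j>v$, we use downward induction, with the hypothesis $\partial_v^2E_{\le j}\le C$. We have

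$$\partial_v^2E_{\le j}=\tfrac12(\partial_v^2\omega_j)\,x_j^2-\partial_v^2(\omega_jm_j)\,x_j+(\text{a function omitting }x_j).$$

This is bounded above in $x_j$, so $\partial_v^2\omega_j\le0$ everywhere. A positive concave function on $\mathbb R$ is constant, so $\omega_j$ omits $x_v$. The coefficient of $x_j$ must then vanish as well, so $m_j$ is affine in $x_v$. It follows that $\partial_v^2T_j=\omega_j(\partial_vm_j)^2\ge0$. Hence $\partial_v^2E_{\le j-1}\le C$, which continues the induction.

Thus, for $j>v$, we can write $m_j=\alpha_j+\beta_jx_v$. The functions $\alpha_j,\beta_j,\omega_j$ are analytic in $y_j=(x_c)_{c<j,\,c\ne v}$.

We now apply the Kalman update. Suppose that $X_v$ given $y_j$ is Gaussian, with analytic mean $\mu$ and analytic precision $\lambda>0$. This holds for $j=v+1$. Then

$$X_j\mid y_j\ \sim\ \mathcal N\big(\alpha_j+\beta_j\mu,\ \omega_j^{-1}+\beta_j^2\lambda^{-1}\big).$$

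Moreover, $X_v$ given $(y_j,x_j)$ is Gaussian, with precision and mean

$$\lambda'=\lambda+\omega_j\beta_j^2,\qquad \mu'=\frac{\lambda\mu+\omega_j\beta_j(x_j-\alpha_j)}{\lambda'}.$$

All these functions are analytic, and the variances are positive. Iterating over $j>v$ represents the marginal of $x_{-v}$ as a Gaussian component. ∎

**Proof of Theorem 4.3.** We prove the following claim by induction on $n$: if $\sum_kc_kp_k=0$ is an irreducible sum of multiples of Gaussian components and $p_1$ is additive, then every $p_k$ equals $p_1$. For $n=0$, all densities equal $1$.

Let $v$ be a sink of $G_1$. Theorem 4.1 shows that $E_k-E_1$ omits $x_v$. In particular, $\partial_v^2E_k=\omega_{1v}$ is constant. By Lemma 4, every $\omega_{kj}$ omits $x_v$. Hence $p_k/p_1$ omits $x_v$, and

$$p_k(x)=\bar p_k(x_{-v})\,\kappa_{1v}.$$

Integrating over $x_v$ shows that $\bar p_k$ is the marginal of $p_k$. It is a Gaussian component by Lemma 4, and $\bar p_1$ is additive because $v$ is a sink of $G_1$. The sum $\sum_kc_k\bar p_k=0$ is irreducible. By induction, all the $\bar p_k$ are equal, and so are all the $p_k$. This proves the claim.

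Now suppose that an additive $p_1$ were a linear combination of Gaussian components different from it. The irreducible subsum containing $p_1$ would contain one of them, contradicting the claim. This proves the first assertion.

For the second, subtract the two mixtures and collect equal densities. By the first assertion, the coefficient of each $p_k$ is zero. So each $p_k$ appears in the second mixture with weight $w_k$. These weights sum to one, so the second mixture has no other component. ∎

## F The Proof of Theorem 5.1

Subtracting two mixtures with the same density gives $\sum_\theta\nu_\theta g_\theta=0$ almost everywhere. Here $g_\theta$ is the conditional density of the effect, and $\nu_\theta$ is a signed function of the cause.

Suppose that $\nu_{\theta^*}$ is not almost everywhere zero for some non-affine $\theta^*$. By symmetry, assume that $\theta^*=(f_*,\Sigma_*)$ is forward. Apply Lemma 2 with the two blocks $x$ and $y$. We may then assume that all the $\nu_\theta$ are analytic on a box and that $\nu_{\theta^*}\not\equiv0$. Discard zero terms and take an irreducible subsum containing $\theta^*$.

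Each summand has the form $a(x)a'(y)e^u$, where

$$u=y^\top\Sigma^{-1}f(x)\quad\text{(forward)},\qquad u=x^\top\Lambda^{-1}h(y)\quad\text{(backward)}.$$

Let $I$ consist of one coordinate of $x$ and one coordinate of $y$. Then $a$, $a'$ and $u$ lie in $\mathcal K_I$. Applying Theorem 3.1 to every such $I$ shows that all summands have the same matrix of mixed derivatives $\partial^2u/\partial y\,\partial x$.

If the subsum contains a backward mechanism, then the Jacobians satisfy

$$\Sigma_*^{-1}J_{f_*}(x)=\big(\Lambda^{-1}J_h(y)\big)^\top.$$

Both sides must be constant. Thus $f_*$ is affine on a box, and by analyticity it is affine everywhere. This is a contradiction.

The subsum therefore contains only forward mechanisms, and they are distinct. For almost every $x$, their conditional laws are distinct Gaussians in $y$. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and by analyticity they remain so on any box. Hence $\nu_{\theta^*}=0$, which is again a contradiction. ∎
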